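# A Direct Charging Proof of the Performance Ratio of Iterative Peeling in Multilayer Planar Routing

Claude

*Autonomous unpublished manuscript*

**Abstract—** The iterative-peeling algorithm fills $k$ routing layers in turn, giving each a maximum weighted planar subset of the nets not yet routed. Cong, Hossain, and Sherwani showed that it obtains at least a fraction $1-(1-1/k)^k$ of the optimal weight. Their proof and the shorter one now taught both solve a recurrence. We prove the same theorem by one charging rule, with no recurrence, induction, or invariant. Each iteration is examined on its own, and its analysis comes down to $p+(1-p)=1$. The ratio appears as the probability that $k$ random draws from the layers of an optimal solution include a given layer.

## I. INTRODUCTION

A net that stays in one layer of an integrated circuit needs no vias along its route. It is therefore natural to ask for the heaviest set of nets that can be distributed over $k$ layers without crossings. Cong, Hossain, and Sherwani [3] proposed a greedy method for this problem, called iterative peeling. Their main theorem states that, when each iteration finds a maximum weighted planar subset exactly, the performance ratio is at least $1-(1-1/k)^k$.

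The same bound holds for greedy facility location [4], monotone submodular maximization under a cardinality constraint [8], and maximum coverage [7]. Three methods are in use for bounds of this kind.

1) *Recurrence.* One shows that each iteration closes at least $1/k$ of the gap to the optimum, and applies induction. This is the method of [3]. Its streamlined form, taught for example in [5], is the simplest earlier proof known to us.

2) *Dual fitting.* One obtains an upper bound on the optimum from each iteration, and averages these bounds with suitable multipliers [2].

3) *Oblivious rounding.* One draws sets at random from an optimal solution, and maintains a potential function showing that the greedy algorithm keeps up with the draws. Young did this for set cover [9] and gave a related analysis for maximum coverage [10].

In this paper, we use Young's random draws but need no potential function. We charge each drawn net to the iteration in which it is *peeled* or *last drawn*, whichever comes first. The two kinds of charge to an iteration have complementary probabilities, so on average no iteration is charged more than it collects. This proves the theorem of [3] in full: for every $k$, for arbitrary positive weights, for multiterminal nets, and for every routing region.

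Section II fixes the notation. Section III contains the entire proof. Section IV gives an example and compares the proof with the recurrence. Section V concludes the paper.

## II. FORMULATION OF THE PROBLEM

Let $N$ be a finite set of nets in a routing region. Each net $a$ has a weight $w(a)>0$, and $w(X)$ denotes the total weight of $X\subseteq N$. We call $X$ *planar* if its nets can be drawn in one layer with no two crossing. The only property of planarity that we use is that a subset of a planar set is planar.

A set is *$k$-planar* if it is a union of $k$ disjoint planar sets, some of which may be empty. The *$k$-layer topological planar routing problem* ($k$-TPR) asks for a $k$-planar set of maximum weight. Throughout, we fix an optimal solution

$$M=M_1\cup\dots\cup M_k,$$

whose *layers* $M_j$ are planar and pairwise disjoint.

## III. THE ALGORITHM AND ITS PERFORMANCE

We write $U_i$ for the set of nets still unrouted when iteration $i$ begins.

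> **Algorithm: Iterative peeling** [3]
>
> 1. Set $U_1:=N$.
> 2. For $i=1,\dots,k$, choose a maximum weighted planar subset $N_i$ of $U_i$, and set $U_{i+1}:=U_i-N_i$.
> 3. Output $N_1\cup\dots\cup N_k$.

The nets of $N_i$ are *peeled* at iteration $i$. The sets $N_i$ are planar and disjoint, so the output is $k$-planar and has weight $\sum_i w(N_i)$.

Fix a run of the algorithm, with ties broken in any way. For the analysis only, choose $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,k\}$. Say that the nets of $R_i=M_{j_i}$ are *drawn* at iteration $i$. The weight of each net that is ever drawn is charged once, as follows.

> **Charging rule.** If the net is peeled strictly before its last draw, charge the iteration that peels it. Otherwise, charge the iteration of its last draw.

**Lemma 1:** The expected charge to iteration $i$ is at most $w(N_i)$.

*Proof:* By the rule, iteration $i$ is charged for

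- the nets of $N_i\cap M$ that *are* drawn after iteration $i$, and
- the nets of $R_i\cap U_i$ that *are not* drawn after iteration $i$.

Both $N_i\cap M$ and $R_i\cap U_i$ are planar subsets of $U_i$, so neither is heavier than $N_i$. Every net of $M$ is drawn after iteration $i$ with the same probability $p$, independently of $R_i$. Hence, whatever $R_i$ is, the expected charge is at most

$$p\,w(N_i)+(1-p)\,w(N_i)=w(N_i).\qquad\square$$

**Theorem 1:** For every $k\ge1$ and every instance of the $k$-TPR problem, iterative peeling satisfies

$$\sum_{i=1}^k w(N_i)\ \ge\ \left[1-\left(1-\frac1k\right)^k\right]w(M).$$

*Proof:* Each net of $M$ is drawn at least once with probability $1-(1-1/k)^k$, and no other net is drawn. The right side is therefore the expected total charge, which by Lemma 1 is at most the left side. $\square$

Since $1-1/k\le e^{-1/k}$, the numerical guarantees of [3] follow.

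**Corollary:** The performance ratio of iterative peeling is at least $3/4$ for two layers, at least $19/27\approx70.4\%$ for three layers, and at least $1-1/e\approx63.2\%$ for any number of layers.

## IV. EXAMPLE AND COMPARISON

### A. A Two-Layer Switchbox

Take four two-terminal nets of unit weight, with terminals in the order $a,b,a,c,b,d,c,d$ around a switchbox. The pairs that must cross are $ab$, $bc$, and $cd$. An optimal two-layer solution is $M_1=\{a,c\}$, $M_2=\{b,d\}$. The algorithm may peel $N_1=\{a,d\}$ and then $N_2=\{b\}$. Table I lists the four equally likely outcomes of the draws.

**TABLE I. Charges in the Two-Layer Example**

| $R_1,R_2$ | Charged to iteration 1 | Charged to iteration 2 |
|---|---|---|
| $M_1,M_1$ | $a$ | $c$ |
| $M_1,M_2$ | $a,c,d$ | $b$ |
| $M_2,M_1$ | $a,b,d$ | $c$ |
| $M_2,M_2$ | $d$ | $b$ |
| Average weight | $2=w(N_1)$ | $1=w(N_2)$ |

For this run, Lemma 1 and Theorem 1 both hold with equality.

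### B. Comparison with the Recurrence

The proof in [3] uses a pigeonhole argument, an auxiliary sequence, a geometric sum, and an inductive comparison of partial sums. Its streamlined form is the fairer benchmark. There one defines the gap $g_i=w(M)-\sum_{l\le i}w(N_l)$ and checks that

$$g_{i-1}\le w(M\cap U_i)=\sum_{j=1}^k w(M_j\cap U_i)\le k\,w(N_i)=k(g_{i-1}-g_i).$$

One rearranges this to $g_i\le(1-1/k)g_{i-1}$, obtains $g_k\le(1-1/k)^k\,w(M)$ by induction, and converts back from the gap to the output weight.

Both proofs use the fact that no planar subset of $U_i$ is heavier than $N_i$. The charging proof is simpler in three respects.

1) *Nothing is carried between iterations.* Lemma 1 needs no estimate of the weight already routed or still available. The gap, the recurrence, and the induction all disappear.

2) *There is nothing to solve.* The value of $p$ is never needed, and the ratio is read off as the probability of one event.

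3) *It has the form of the elementary argument for ratio $1/2$* (compare [6]). That argument covers $M$ by the sets $N_i\cap M$ and $M_i\cap U_i$, and so charges iteration $i$ at most $w(N_i)+w(N_i)$. Drawing the layers at random replaces the coefficients $1$ and $1$ by $p$ and $1-p$.

The saving is in logical structure and calculation, and we do not claim fewer printed symbols than the most compressed recurrence. The price is the use of independence and linearity of expectation, which here amount to averaging over $k^k$ sequences.

## V. CONCLUSIONS AND EXTENSIONS

We have derived the performance ratio of iterative peeling from a single charging rule. The algorithm is unchanged, so the running-time results of [3], which we have not reproved, are unaffected.

The rule also handles inexact iterations. Suppose that each $N_i$ is a planar subset of $U_i$ with at least $\alpha$ times the maximum weight, where $0<\alpha\le1$. Replace each $R_i$, independently, by the empty set with probability $1-\alpha$. Then

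$$\mathbb E\,w(R_i\cap U_i)\le\alpha\cdot\frac{w(N_i)}{\alpha}=w(N_i).$$

All nets of $M$ still have a common probability $p$ of being drawn after iteration $i$, independently of $R_i$. The expected charge to that iteration is thus

$$p\,w(N_i\cap M)+(1-p)\,\mathbb E\,w(R_i\cap U_i)\le w(N_i).$$

Each net of $M$ is now drawn at least once with probability $1-(1-\alpha/k)^k$, so the ratio is at least this value. This recovers the guarantee of Hochbaum and Pathria [7] for approximate greedy steps.

*Historical Note:* Theorem 1 is due to [3] for routing, and it is also a case of the earlier theorem of Nemhauser, Wolsey, and Fisher [8]. We take the idea of comparing a greedy algorithm with independent draws from an optimal solution from Young [9, Sec. 3]. Such draws also appear in [1, Sec. 5.1]. The probabilities $1-p=(1-1/k)^{k-i}$ in Lemma 1 are the multipliers obtained by unrolling the recurrence, so our argument is also related to dual fitting [2, Sec. 2.4]. The contribution here is the charging rule, which makes it unnecessary to find these multipliers or to maintain a potential. We know of no earlier appearance of the rule, although so elementary an argument may be folklore.

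## REFERENCES

[1] A. Chakrabarti, A. McGregor, and A. Wirth, "Improved algorithms for maximum coverage in dynamic and random order streams," arXiv:2403.14087, 2024.

[2] D. Chakrabarty and L. Cote, "A primal-dual analysis of monotone submodular maximization," arXiv:2311.07808, 2023.

[3] J. Cong, M. Hossain, and N. A. Sherwani, "A provably good multilayer topological planar routing algorithm in IC layout designs," *IEEE Trans. Computer-Aided Design*, vol. 12, pp. 70–78, 1993.

[4] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser, "Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms," *Management Science*, vol. 23, pp. 789–810, 1977.

[5] M. Dinitz, "Set cover and max $k$-cover," lecture notes for Approximation Algorithms (601.435/635), Johns Hopkins Univ., Jan. 2026.

[6] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, vol. 8, pp. 73–87, 1978.

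[7] D. S. Hochbaum and A. Pathria, "Analysis of the greedy approach in problems of maximum $k$-coverage," *Naval Research Logistics*, vol. 45, pp. 615–627, 1998.

[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Programming*, vol. 14, pp. 265–294, 1978.

[9] N. E. Young, "Randomized rounding without solving the linear program," in *Proc. 6th ACM-SIAM Symp. Discrete Algorithms*, 1995, pp. 170–178; arXiv:cs/0205036.

[10] N. E. Young, "MaxCoverageByGreedy," course notes for CS 260, Univ. of California, Riverside, 2004.
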